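# The Exact Price of Discarding Conservative Nulls under Unknown Gaussian Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Discarding large p-values recovers power in multiple one-sided testing. Cho et al. (2024) justify this step for dependent normal statistics through a factor model and an accurate covariance estimator. We determine what discarding costs when both are given up. The statistics are jointly normal with unit variances, and their number, means and correlations are arbitrary. For a fixed discarding threshold $\tau\in(0,1)$, the worst-case familywise error rate of Bonferroni's procedure after discarding is
$$(1+o(1))\,\tau\alpha\sqrt{\frac{2\log(1/\alpha)}{\log\log(1/\alpha)}}\qquad\text{as }\alpha\to0 .$$
The same inflation factor governs the underestimation of the false discovery proportion at a small fixed threshold. The lower bounds hold in strict factor models. We obtain the exact factor for a class of sublinear discarding weights. Among all monotone discarding weights, the factor is bounded if and only if the weight grows at least linearly. If small p-values are also left out of the count, the worst-case error is at least $\alpha^{1/4+o(1)}$.

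**Key words and phrases:** Conservative null, discarding, false discovery proportion, familywise error rate, Gaussian isoperimetry, unknown dependence.

## 1. Introduction

### 1.1 Multiple testing of one-sided hypotheses

Large studies often ask which of many effects are positive. Two difficulties then occur together: the test statistics are correlated in an unknown way, and many effects lie well inside the null region.

Let $\mathbf Z\sim N_p(\boldsymbol\mu,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma=(\rho_{ij})$ is a possibly singular correlation matrix. We test $\mu_j\le0$ against $\mu_j>0$ with the p-values $P_j=\bar\Phi(Z_j)$, where $\bar\Phi=1-\Phi$. Write $\phi$ for the standard normal density and $z(t)=\bar\Phi^{-1}(t)$. Put
$$R(t)=\#\{j:P_j\le t\},\qquad V(t)=\#\{j:\mu_j\le0,\ P_j\le t\}.$$
The false discovery proportion is $\mathrm{FDP}(t)=V(t)/\{R(t)\vee1\}$. The false discovery rate (FDR) of a procedure is its expected FDP. Its familywise error rate (FWER) is the probability of at least one false rejection.

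### 1.2 Discarding

A null with $\mu_j$ far below zero is almost never rejected, yet it counts fully in the usual multiplicity corrections. Zhao, Small and Su (2019) and Ellis, Pecanka and Goeman (2020) therefore retain only the $N=\#\{j:P_j\le\tau\}$ smallest p-values and replace $p$ by $N/\tau$. Tian and Ramdas (2019), building on Storey (2002), count only the p-values in a window $(\lambda,\tau]$.

To treat such rules together, call a measurable $\psi:\mathbb R\to[0,\infty)$ a *weight* if $\int\psi\phi=1$, and define
$$\hat p=1\vee\sum_{j=1}^p\psi(Z_j),\qquad \widehat{\mathrm{FDP}}(t)=\frac{t\,\hat p}{R(t)\vee1}.\tag{1.1}$$
The two rules above correspond to
$$\psi_\tau(x)=\frac{I\{\bar\Phi(x)\le\tau\}}{\tau},\qquad \psi_{\lambda,\tau}(x)=\frac{I\{\lambda<\bar\Phi(x)\le\tau\}}{\tau-\lambda}.$$

The DAB-PFA estimator of Cho et al. (2024) combines $\psi_{\lambda,\tau}$ with the principal factor approximation of Fan and Han (2017). Its analysis lets $p\to\infty$. It requires weakly dependent residuals, accurate estimates of the leading eigenpairs, and a small value of $p^{-1/2}\|\boldsymbol\mu\|$. When no factor is removed and the bounding parameter is at most $\tau-\lambda$, their estimator (2.12) reduces to (1.1), apart from our floor at one.

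We ask how much of the guarantee survives without the factor adjustment and its assumptions. The relevant quantities are
$$M_\psi(t)=\sup\mathbb E\{V(t)/\hat p\},\qquad F_\psi(t)=\sup\Pr\{V(t/\hat p)\ge1\},\tag{1.2}$$
with both suprema over **all** $p$, $\boldsymbol\mu$ and $\boldsymbol\Sigma$. Thus $M_\psi(t)/t$ is the worst-case mean of $\mathrm{FDP}(t)/\widehat{\mathrm{FDP}}(t)$. Likewise, $F_\psi(t)$ is the worst-case FWER of Bonferroni's procedure at level $t$, with $\hat p$ in place of $p$.

### 1.3 Earlier work

The closest work is Ellis et al. (2020), who study Bonferroni's procedure with the weight $\psi_\tau$. They prove its validity under independence and for a centered normal pair with nonnegative correlation. They also give a sufficient expectation criterion, and prove asymptotic validity when $N/p$ obeys a law of large numbers. In the other direction, they show that two perfectly negatively correlated statistics give FWER $2\tau\alpha$ at level $\alpha$. These results do not decide whether $F_{\psi_\tau}(\alpha)/\alpha$ is bounded, or even whether $F_{\psi_\tau}(\alpha)\to0$.

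Worst cases over Gaussian correlation matrices have recently been studied for the procedure of Benjamini and Hochberg (1995). Lei (2026) obtains an FDR lower bound of order $\alpha\sqrt{\log(1/\alpha)}$; see also Dobriban (2026), Lyu and Wang (2026) and Wei (2026). That procedure uses the deterministic count $p$. The inflation studied here comes from the random count $\hat p$, and occurs under the global null.

### 1.4 Structure of this paper

The results are arranged as follows.

**Proposition 1** gives the lower bound, using a factor model whose loadings point to the vertices of a regular simplex.

**Lemmas 1 and 2** turn positive semidefiniteness of $\boldsymbol\Sigma$ into a bound that is free of the dimension.

**Proposition 2** sharpens that bound to match the simplex, including the constant. It is the main technical step.

**Theorem 1** concludes that, for the sublinear weights specified by (W1) and (W2) below,
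$$M_\psi(t)\sim F_\psi(t)\sim\frac{t\,\kappa}{\sqrt{2\log\kappa}}\quad(t\to0),\qquad\kappa=\frac{z(t)}{\psi(z(t))}.$$

**Theorem 2** shows that, under (W1) alone, at least linear growth of $\psi$ is necessary and sufficient for bounded inflation.

**Proposition 3** shows that the window weight has a much larger price.

Section 2 states these results and Section 3 discusses their limits. All proofs are in the Supplementary Material that follows.

## 2. Worst-case error of discarding

The weight is fixed in every limit. We use two conditions.

- **(W1)** $\psi$ is nondecreasing, and $\psi(x)\to0$ as $x\to-\infty$.
- **(W2)** $\psi$ vanishes on a half-line $(-\infty,c_0)$, and $\psi(x)/x$ is nonincreasing for large $x$, with limit zero.

Both hold for $\psi_\tau$ with $0<\tau<1$, and for $\psi(x)\propto x_+^\beta$ with $0<\beta<1$. Under these conditions, define for small $t$
$$\kappa(t)=\frac{z(t)}{\psi(z(t))},\qquad\Lambda(t)=\frac{\kappa(t)}{\sqrt{2\log\kappa(t)}}.$$
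Both tend to infinity as $t\to0$.

### 2.1 A lower bound in a strict factor model

Fix $\eta\in(0,1/2)$. With $z=z(t)$ and $\kappa=\kappa(t)$, let
$$k=\left\lfloor\frac{(1-\eta)z}{\sqrt{2\log\kappa}}\right\rfloor,\qquad\sigma=z^{-3}.$$
Let $U_1,\dots,U_k$ be jointly normal with mean zero, variance one and pairwise correlation $-1/(k-1)$. Consider the $p=kn$ null statistics
$$Z_{gl}=\sqrt{1-\sigma^2}\,U_g+\sigma u_{gl},\qquad g\le k,\ l\le n,\tag{2.1}$$
where the $u_{gl}$ are independent standard normals, independent of the $U_g$.

**Proposition 1.** *Assume (W1) and (W2).*

*(a) In model (2.1), as $t\to0$ and uniformly in $n\ge1$,*
$$\Pr\{V(t)\ge(1-\eta)n,\ \hat p\le(1+\eta)n\psi(z)\}\ge(1-o(1))\,kt.\tag{2.2}$$

*(b) Consider the step-up procedure that uses the largest threshold at which $\widehat{\mathrm{FDP}}\le\alpha$. For every $\eta'>0$ and all sufficiently small $\alpha$, the parameters $\eta$ and $t$ of (2.1) can be chosen so that its FDR is at least $(1-\eta')\alpha\Lambda(\alpha)$ for every $n$.*

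**Remark 1.** All but $k-1$ eigenvalues of the correlation matrix in (2.1) equal $\sigma^2$. For fixed $t$ and $n\to\infty$, the model satisfies conditions (C1) and (C2) of Cho et al. (2024), with $K=k-1$ and $\delta=1/2$. So Proposition 1 shows what is lost by omitting the factor adjustment within their own class of models. When one group is significant, it pushes all the other groups below the discarding threshold.

### 2.2 Upper bounds under arbitrary dependence

Deleting the non-null coordinates can only decrease $\hat p$. We therefore assume $\mu_j\le0$ for all $j$ in this subsection.

Let $\boldsymbol\rho_i$ be the $i$-th column of $\boldsymbol\Sigma$. The residual $\mathbf Y^i=\mathbf Z-Z_i\boldsymbol\rho_i$ is independent of $Z_i$. We condition on it, as Fithian and Lei (2022) do, and write
$$\mathbf Z^i(x)=\mathbf Y^i+x\boldsymbol\rho_i=\mathbf Z+(x-Z_i)\boldsymbol\rho_i .$$
For $\mathbf y\in\mathbb R^p$, define
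$$N_c(\mathbf y)=\#\{j:y_j>c\},\qquad S_c(\mathbf y)=\sum_j(y_j-c)_+.$$
Given $z>0$, put $\omega_i=\exp(\mu_iz-\mu_i^2/2)\le1$. Then
$$\phi(x-\mu_i)\le\omega_i\phi(x)\qquad\text{for }x\ge z.\tag{2.3}$$

**Lemma 1.** *Let $(\rho_{ij})$ be a positive semidefinite matrix. Let $d_i,r_i>0$ satisfy $(d_i-d_j)(r_i-r_j)\le0$ for all $i,j$. If $\sum_j(d_i+\rho_{ij})_+\le d_ir_i$ for every $i$, then $\sum_i1/r_i\le1$.*

This extends the classical bound on the number of unit vectors with uniformly obtuse angles (Rankin, 1955). The passage from row sums to $\sum_i1/r_i$ is in the spirit of the Caro–Wei inequality for graphs and of Leinster and Meckes (2016).

**Lemma 2.** *Let $c\ge0$, $z\ge c+3$ and $A>0$, and let $\zeta:[1,\infty)\to[z,\infty)$ be nondecreasing. For each $i$, let $r_i\in[1,\infty]$ be a measurable function of $\mathbf Y^i$. Suppose that whenever $r_i<\infty$, the level $x_i=\zeta(r_i)$ satisfies*
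$$\sum_j\min\{(Z^i_j(x_i)-c)_+,\ x_i-c\}\le Ar_i.\tag{2.4}$$
*Then, with $C_c=2/\{\Phi(c+2)-\Phi(c+1)\}$,*
$$\sum_i\omega_i\mathbb E(1/r_i)\le C_cA,\qquad\sum_{i:\mu_i<-1}\omega_i\mathbb E(1/r_i)\le C_cAe^{-(z-c-2)}.$$

Lemma 2 uses only the total excess over $c$. If the number of exceedances is also restricted, the bound improves by a factor of order $\sqrt{\log A}$.

**Proposition 2.** *Fix $c\ge0$, and let $z\ge A-1$. Let $\zeta:[1,\infty)\to[z,\infty)$ satisfy*
$$0\le\zeta(r')-\zeta(r)\le z^{-1}\log(r'/r)\qquad\text{for }r'\ge r.\tag{2.5}$$
*With $\min\emptyset=\infty$, define*
$$r_i^c=\min\{r\ge1:\ N_c(\mathbf Z^i(\zeta(r)))\le r,\ \ S_c(\mathbf Z^i(\zeta(r)))\le Ar\}.$$
*Then, as $A\to\infty$,*
$$\sum_i\omega_i\mathbb E(1/r_i^c)\le(1+o(1))\frac{A}{\sqrt{2\log A}},$$
*uniformly in $p$, $\boldsymbol\mu\le\mathbf 0$, $\boldsymbol\Sigma$, $z$ and $\zeta$.*

### 2.3 The exact price

**Theorem 1.** *Under (W1) and (W2), as $t\to0$,*
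$$M_\psi(t)=(1+o(1))\,t\Lambda(t),\qquad F_\psi(t)=(1+o(1))\,t\Lambda(t).$$

For ordinary discarding, the answer is expressed through
$$L(t)=\sqrt{\frac{2\log(1/t)}{\log\log(1/t)}}.$$

**Corollary 1.** *Fix $\tau\in(0,1)$. Then $M_{\psi_\tau}(t)\sim F_{\psi_\tau}(t)\sim\tau tL(t)$ as $t\to0$. Moreover, for each $\eta\in(0,1)$, the following hold for all $\alpha$ below some $\alpha_0(\tau,\eta)>0$.*

*(a) Rejecting when $P_j\le(1-\eta)\alpha/\{L(\alpha)(N\vee1)\}$ controls the FWER, and hence the FDR, at level $\alpha$ for every $p$, $\boldsymbol\mu$ and $\boldsymbol\Sigma$.*

*(b) Suppose that, for every $p$, a procedure rejects hypothesis $j$ whenever $P_j$ is the only retained p-value and $P_j\le(1+\eta)\alpha/L(\alpha)$. Then its FDR exceeds $\alpha$ for some $p$ and $\boldsymbol\Sigma$, with $\boldsymbol\mu=\mathbf 0$.*

Under independence the threshold is $\tau\alpha/N$. Under unknown Gaussian dependence the multiplier $\tau$ must be replaced by $1/L(\alpha)$, to first order, whatever the fixed value of $\tau$.

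**Remark 2.** The bound on $F_\psi$ cannot be obtained by bounding the expected number of false rejections. Fix $\alpha$, take $\psi=\psi_\tau$, and use (2.2) with $t=\tau\alpha/\{(1+\eta)n\}$. As $n\to\infty$,
$$\mathbb E\,V(\alpha/\hat p)\ge(1-\eta-o(1))\,nkt\to\infty .$$
That expectation is unbounded at every level, although the FWER tends to zero uniformly with the level.

**Remark 3.** Normal marginals are not enough. Let $a=\tau\alpha$ and $p=\lfloor(1-\tau)/a\rfloor$, and take $p+1$ disjoint events. On the $j$-th, of probability $a$, only $P_j$ is retained, and it is uniform on $[0,a]$. On the last, of probability $\tau-a$, all p-values are uniform on $(a,\tau]$. In all other cases a p-value is uniform on $(\tau,1]$. Every $P_j$ is then uniform on $[0,1]$, but the FWER is at least $pa\ge1-\tau-a$.

The next theorem requires no regularity of $\psi$ beyond (W1).

**Theorem 2.** *Under (W1), the following are equivalent:*

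1. $\liminf_{x\to\infty}\psi(x)/x>0$;
2. $M_\psi(t)=O(t)$ *as* $t\to0$;
3. $F_\psi(t)=O(t)$ *as* $t\to0$.

In particular, no bounded monotone smoothing of the discarding indicator keeps the inflation bounded. The weight $\psi(x)\propto(x-c)_+$ does, and it still ignores every statistic below $c$.

### 2.4 Leaving out small p-values

The window weight goes in the opposite direction from Theorem 2, since it gives the largest statistics no weight.

**Proposition 3.** *Let $0<t<\lambda<\tau\le1$ and $\psi=\psi_{\lambda,\tau}$. Then $M_\psi(t)=\infty$, and*
$$F_\psi(t)\ge\bar\Phi\left(\frac{z(t)+z(\lambda)}2\right).$$
*For fixed $\lambda$, the right side is $t^{1/4+o(1)}$ as $t\to0$.*

The sensitivity of Storey-type estimators to equicorrelation is known; see Blanchard and Roquain (2009). Proposition 3 quantifies it for comparison with Corollary 1.

## 3. Discussion

The two ends of the window in DAB-PFA depend on the factor adjustment to very different degrees. Without that adjustment, discarding large p-values costs exactly the factor $\tau L(\alpha)$ to first order, uniformly in the dimension. Leaving out small p-values as well costs at least a power of $1/\alpha$.

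The upper bounds also hold, conditionally on the factors, for exactly factor-adjusted and standardized statistics. These are again jointly normal with nonpositive null means, so no weak dependence of the residuals is needed. We make no claim for estimated factors or estimated variances.

Our constants are asymptotic and should not be used as calibrations at conventional levels. The proof of Theorem 1 also gives the cruder finite-level bound (S.8). Two results are lower bounds only: we have not matched Proposition 1(b) for the step-up FDR, and we have not shown that the exponent $1/4$ in Proposition 3 is sharp.

## Supplementary Material

We repeatedly use
$$\bar\Phi(x+u)\le e^{-xu}\bar\Phi(x)\qquad(u\ge0),\tag{S.1}$$
which follows from $\phi(y+u)\le e^{-xu}\phi(y)$ for $y\ge x$. It implies that $\zeta(r)=z(t/r)$ satisfies (2.5) with $z=z(t)$, for $t<1/2$.

Under (W1), the normalization $\int\psi\phi=1$ forces $\psi(x)>1$ for all large $x$.

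We also use two classical facts.

- **Gaussian isoperimetry** (Borell, 1975). If a closed set has standard Gaussian measure $\bar\Phi(v)$, its closed Euclidean $1$-neighborhood has measure at least $\bar\Phi(v-1)$.
- **Plackett's (1954) identity.** For a standard normal pair $(\xi,\xi')$ with correlation $\rho$,
$$\operatorname{Cov}\{I(\xi>v),I(\xi'>v)\}=\int_0^\rho\frac{e^{-v^2/(1+y)}}{2\pi\sqrt{1-y^2}}\,dy .$$

### S1. Proof of Proposition 1

(a) For small $t$ we have $\kappa\le z$, so $k\to\infty$. Also $k\le z$, because $\kappa\to\infty$. Let
$$B_g=\left\{\frac{z+z^{-2}}{\sqrt{1-\sigma^2}}\le U_g\le z+1\right\}.$$
The lower endpoint is $z+O(z^{-2})$, so $\Pr(B_g)\sim t$. Condition on any value of $U_g$ in this interval.

*Rejections in group $g$.* The event $Z_{gl}<z$ requires $u_{gl}<-z$, which has probability $t$. By Markov's inequality, $V(t)\ge(1-\eta)n$ with conditional probability at least $1-t/\eta$.

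*Weight of group $g$.* For large $z$, (W1) and (W2) give
$$\psi(x)\le\psi(z)\{1+(x-z)_+/z\}\quad\text{for all }x.\tag{S.2}$$
The conditional mean of $(Z_{gl}-z)_+$ is at most $2$. So the weight of group $g$ is at most $n\psi(z)$ plus a nonnegative variable with mean at most $2n\psi(z)/z$.

*Weight of the other groups.* Each remaining statistic is conditionally normal, with variance at most one and mean at most $-m$, where
$$m=z/k\ge\sqrt{2\log\kappa}/(1-\eta).$$
There is a constant $C$ with $\psi(x)\le C(x-c_0+1)_+$. This majorant is convex and nondecreasing. Hence, for small $t$, each such statistic has expected weight at most
$$C\phi(m+c_0-1)\le\kappa^{-1-\eta}.$$
Their total expected weight is at most $zn\kappa^{-1-\eta}=n\psi(z)\kappa^{-\eta}$.

By Markov's inequality, the event in (2.2) has conditional probability $1-o(1)$, uniformly in $n$ and in the value of $U_g$. For $g\ne g'$,
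$$\Pr(B_g\cap B_{g'})\le\Pr(U_g+U_{g'}\ge2z)\le\bar\Phi(\sqrt2z).$$
Since $k^2\bar\Phi(\sqrt2z)=o(t)$, inclusion–exclusion gives (2.2).

(b) Choose
$$t=\frac{(1-\eta)\alpha}{(1+2\eta)\psi(z(\alpha))}.\tag{S.3}$$
By (S.1), $0\le z(t)-z(\alpha)\to0$. By (S.2), $\psi(z(t))\sim\psi(z(\alpha))$, and hence $\kappa(t)\sim\kappa(\alpha)$. On the event in (2.2), for small $\alpha$,
$$\widehat{\mathrm{FDP}}(t)\le\frac{(1+\eta)\,t\,\psi(z(t))}{1-\eta}\le\alpha,\qquad R(t)\ge1.$$
The step-up procedure then makes a rejection, and all its rejections are false. Its FDR is therefore at least
$$(1-o(1))\,kt=(1-o(1))\frac{(1-\eta)^2}{1+2\eta}\,\alpha\Lambda(\alpha).$$
Take $\eta$ small. ∎

### S2. Proof of Lemma 1

Put $w_i=1/r_i$ and $X_{ij}=(d_i+\rho_{ij})_+$. If $w_i>w_j$, then $d_i\ge d_j$ and so $X_{ij}\ge X_{ji}$. Therefore, for every pair,
$$w_i^2X_{ij}+w_j^2X_{ji}-w_iw_j(X_{ij}+X_{ji})=(w_i-w_j)(w_iX_{ij}-w_jX_{ji})\ge0.$$
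The hypothesis, this inequality and positive semidefiniteness give, in turn,
$$\sum_iw_id_i\ge\sum_{i,j}w_i^2X_{ij}\ge\sum_{i,j}w_iw_j(d_i+\rho_{ij})\ge\Big(\sum_iw_id_i\Big)\sum_jw_j.$$
Divide by $\sum_iw_id_i$. ∎

### S3. Proof of Lemma 2

Fix an outcome and let $\mathcal I=\{i:c+1\le Z_i\le c+2,\ r_i<\infty\}$. For $i\in\mathcal I$, put
$$u_i=x_i-Z_i,\qquad d_i=1/(x_i-c-1).$$
Then $1/2\le u_id_i\le1$, and $d_i$ is a nonincreasing function of $r_i$.

For $i,j\in\mathcal I$, the number $1+u_i\rho_{ij}$ is at most $Z_j^i(x_i)-c$ and at most $x_i-c$. So (2.4) gives
$$\sum_{j\in\mathcal I}(d_i+\rho_{ij})_+\le\frac1{u_i}\sum_{j\in\mathcal I}(1+u_i\rho_{ij})_+\le d_i\cdot2Ar_i.$$
By Lemma 1, $\sum_{i\in\mathcal I}1/r_i\le2A$. Taking expectations and using the independence of $Z_i$ and $r_i$,
$$\sum_i\Pr(c+1\le Z_i\le c+2)\,\mathbb E(1/r_i)\le2A.$$
Since $\mu_i\le0$,
$$\Pr(c+1\le Z_i\le c+2)\ge\frac2{C_c}e^{\mu_i(c+2)-\mu_i^2/2}=\frac2{C_c}\,\omega_i\,e^{|\mu_i|(z-c-2)}.$$
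Both claims follow. ∎

We record one consequence. For $x\ge c+3$, apply the lemma with $z=x$, $\zeta\equiv x$, $r_i=N_c(\mathbf Z^i(x))$ and $A=x-c$. This gives
$$\sum_i\phi(x-\mu_i)\,\mathbb E\{1/N_c(\mathbf Z^i(x))\}\le C_c\,x\phi(x).$$
Hence, for measurable $f\ge0$ vanishing below $c+3$,
$$\mathbb E\,\frac{\sum_if(Z_i)}{N_c(\mathbf Z)\vee1}\le C_c\int f(x)\,x\phi(x)\,dx.\tag{S.4}$$

### S4. Proof of Proposition 2

The function $N_c$ is lower semicontinuous, and $S_c$ and $\zeta$ are continuous. So the minimum defining $r_i^c$ is attained, and $\{r_i^c\le r\}$ is a closed set of values of $\mathbf Y^i$. For large $A$, Lemma 2 applies to $r_i^c$, and to $r_i^{c+1}$ with $c+1$ in place of $c$.

Fix $\eta\in(0,1)$ and set
$$h=(\log A)^{1/4},\quad\varepsilon=\bar\Phi(h),\quad b=c+3,\quad D=b+2h,\quad s=\sqrt{2(1-\eta)\log A}.$$
Note that $\varepsilon=A^{-o(1)}$. Below, all $o(1)$ terms and all requirements that $A$ be large depend only on $c$ and $\eta$. Write $\boldsymbol\xi=\mathbf Z-\boldsymbol\mu$.

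**Step 1: replacing $r_i^c$ by a quantile.** Let $\Gamma_i^c(r)=\Pr(r_i^c\le r)$ and $q_i=\min\{r\ge1:\Gamma_i^c(r)\ge\varepsilon\}$, which may be infinite. Then
$$\mathbb E(1/r_i^c)=\int_1^\infty\frac{\Gamma_i^c(r)}{r^2}\,dr\le\beta_i+\frac1{q_i},\qquad\beta_i=\int_1^{q_i}\frac{\Gamma_i^c(r)}{r^2}\,dr.$$

Represent $\boldsymbol\xi=\boldsymbol\Sigma^{1/2}\mathbf g$ with $\mathbf g$ standard normal. Each coordinate of $\mathbf Y^i$ is affine in $\mathbf g$ and has variance at most one, so it is $1$-Lipschitz. Thus $\|\mathbf g'-\mathbf g\|\le1$ implies $r_i^{c+1}(\mathbf g')\le r_i^c(\mathbf g)$.

If $r<q_i$ and $\Gamma_i^c(r)>0$, write $\Gamma_i^c(r)=\bar\Phi(v)$ with $v>h$. Isoperimetry and (S.1) give
$$\Gamma_i^{c+1}(r)\ge\bar\Phi(v-1)\ge e^{h-1}\Gamma_i^c(r).$$
Hence $\beta_i\le e^{1-h}\mathbb E(1/r_i^{c+1})$, and by Lemma 2,
$$\sum_i\omega_i\beta_i\le e^{1-h}C_{c+1}A=o(A/\sqrt{\log A}).$$

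Three kinds of indices are now negligible.

- Those with $\mu_i<-1$ contribute $o(1)$ in total, by Lemma 2.
- Those with $q_i=\infty$ contribute only $\omega_i\beta_i$.
- Those with $q_i<\infty$ and $\Gamma_i^c(\varepsilon q_i/4)\ge\varepsilon/2$ contribute at most $2\omega_i\beta_i$. Indeed, $\varepsilon q_i/4\ge1$ for them, and
$$\beta_i\ge\frac\varepsilon2\left(\frac4{\varepsilon q_i}-\frac1{q_i}\right)\ge\frac1{q_i}.$$

Let $G$ be the set of remaining indices, which is deterministic. For $i\in G$, put $w_i=1/q_i$ and $x_i=\zeta(q_i)$. Since $\omega_i\le1$ and $\eta$ is arbitrary, it suffices to prove
$$\sum_{i\in G}w_i\le(1+o(1))A/s.\tag{S.5}$$
We may assume that $G$ is nonempty. From now on all indices lie in $G$.

**Step 2: an event of probability at least $\varepsilon/5$.** Let
$$E_i=\{\varepsilon q_i/4<r_i^c\le q_i\}\cap\{|Z_i|\le1\}.$$
The two events are independent. The first has probability at least $\varepsilon/2$. The second has probability at least $2/5$, since $-1\le\mu_i\le0$. So $\Pr(E_i)\ge\varepsilon/5$.

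On $E_i$, (2.5) gives $0\le x_i-\zeta(r_i^c)\le z^{-1}\log(4/\varepsilon)\le1$ for large $A$. As $\mu_j\ge-1$,
$$Z_j^i(\zeta(r_i^c))=\mu_j+\xi_j+\{\zeta(r_i^c)-Z_i\}\rho_{ij}\ge\xi_j+x_i\rho_{ij}-3.$$
Therefore, on $E_i$,
$$\#\{j:\xi_j+x_i\rho_{ij}>b\}\le q_i,\qquad\sum_j(\xi_j+x_i\rho_{ij}-b)_+\le Aq_i.\tag{S.6}$$

**Step 3: positive correlations.** Let $T_i=\{j:x_i\rho_{ij}>D\}$, which contains $i$ for large $A$. We claim that
$$|T_i|\le2q_i,\qquad\sum_j(x_i\rho_{ij}-D)_+\le Aq_i.\tag{S.7}$$
For large $A$ we have $2\bar\Phi(2h)<\varepsilon/5$.

Suppose $|T_i|>2q_i$. By (S.6), on $E_i$ more than half of the $j\in T_i$ have $\xi_j<-2h$. By Markov's inequality this has probability at most $2\bar\Phi(2h)$, which contradicts $\Pr(E_i)\ge\varepsilon/5$.

Next, the average of $\xi_j$ over $T_i$ is a centered normal variable with variance at most one. It is below $-2h$ with probability at most $\bar\Phi(2h)$, so it is at least $-2h$ at some outcome in $E_i$. At that outcome, (S.6) gives
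$$Aq_i\ge\sum_{j\in T_i}(\xi_j+x_i\rho_{ij}-b)\ge\sum_{j\in T_i}(x_i\rho_{ij}-D).$$
This proves (S.7).

**Step 4: correlations that are not sufficiently negative.** Define
$$J_i=\{j:q_j\ge q_i,\ x_i\rho_{ij}>-s\},\qquad m_i=\sum_{j\in J_i}w_j.$$
We show that $m_i\le A^{1-\eta+o(1)}$. Put $v=s+b$ and $\gamma=\bar\Phi(v)=A^{-(1-\eta)+o(1)}$, and let
$$X=\sum_{j\in J_i}w_jI(\xi_j>v).$$
Then $\mathbb EX=m_i\gamma$. On $E_i$, by (S.6), the sum has at most $q_i$ nonzero terms, each at most $1/q_i$. So $\Pr(X\le1)\ge\varepsilon/5$.

To bound $\operatorname{Var}X$, call an ordered pair $(j,l)\in J_i^2$ *close* if $\rho_{jl}>D/z$. This relation is symmetric, includes the diagonal, and implies $l\in T_j$. By $2w_jw_l\le w_j^2+w_l^2$ and (S.7),
$$\sum_{(j,l)\text{ close}}w_jw_l\le\sum_{j\in J_i}w_j^2|T_j|\le2m_i.$$
For a close pair, the covariance of the two indicators is at most $\gamma$. For any other pair, Plackett's identity bounds it above by
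$$(D/z)\exp(-v^2+v^2D/z)\le A^{-1+o(1)}\gamma^2,$$
because $z\ge A-1$ and $e^{-v^2}=O(v^2\gamma^2)$. Thus
$$\operatorname{Var}X\le2m_i\gamma+A^{-1+o(1)}(m_i\gamma)^2.$$
If $m_i\gamma\ge2$, Chebyshev's inequality gives
$$\frac\varepsilon5\le\Pr(X\le1)\le\frac8{m_i\gamma}+A^{-1+o(1)}.$$
The last term is below $\varepsilon/10$ for large $A$. So, whether or not $m_i\gamma\ge2$,
$$m_i\le80/(\varepsilon\gamma)=A^{1-\eta+o(1)}.$$

**Step 5: positive semidefiniteness.** Let $e_{ij}=\{\rho_{ij}-D/(x_i\wedge x_j)\}_+$. This array is symmetric, and $\sum_je_{ij}\le Aq_i/x_i$ by (S.7). With $Q=\sum_iw_i/x_i$, it follows that
$$\sum_{i,j}w_iw_je_{ij}\le\sum_iw_i^2\sum_je_{ij}\le AQ.$$
If $q_i\le q_j$, then $x_i\le x_j$, and the definition of $J_i$ gives
$$\rho_{ij}\le-\frac s{x_i}+\frac{s+D}{x_i}I(j\in J_i)+e_{ij}.$$
Multiply by $w_iw_j$ and sum over all pairs, using symmetry when $q_i>q_j$. Since $1/(x_i\wedge x_j)\ge1/x_i$,
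$$
\begin{aligned}
0\le\sum_{i,j}w_iw_j\rho_{ij}
&\le-s\sum_{i,j}\frac{w_iw_j}{x_i\wedge x_j}+2(s+D)\sum_i\frac{w_im_i}{x_i}+AQ\\
&\le Q\Big\{-s\sum_jw_j+2(s+D)\max_im_i+A\Big\}.
\end{aligned}
$$
By Step 4, $(s+D)\max_im_i=o(A)$. As $Q>0$, this proves (S.5). ∎

### S5. Proof of Theorem 1

**Lower bounds.** By (2.2),
$$M_\psi(t)\ge(1-o(1))\frac{1-\eta}{1+\eta}\cdot\frac{kt}{\psi(z)}=(1-o(1))\frac{(1-\eta)^2}{1+\eta}\,t\Lambda(t).$$
For $F_\psi(\alpha)$, take $n=1$ and $t$ as in (S.3). On the event in (2.2), $V(t)\ge1$ and $t\le\alpha/\hat p$ for small $\alpha$. So the bound computed in the proof of Proposition 1(b) also holds for $F_\psi(\alpha)$. Let $\eta\downarrow0$.

**Upper bounds.** We may assume $\boldsymbol\mu\le\mathbf 0$. Fix $c\ge1$ such that $\psi(c)\ge1$ and $\psi(x)/x$ is nonincreasing on $[c,\infty)$. Let $z=z(t)\ge c+3$, $\kappa=\kappa(t)$ and $A=\kappa+1$. Then $z\ge A-1$ and $N_c(\mathbf Z)\vee1\le\hat p$.

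For $x>c$ we have $x\wedge z\le\kappa\psi(x)$. Hence
$$S_c(\mathbf Z)\le\kappa\hat p+\sum_j(Z_j-z)_+.$$
Let $\Omega=\{S_c(\mathbf Z)\le A\hat p\}$. By Markov's inequality and (S.4),
$$1-\Pr(\Omega)\le\mathbb E\,\frac{\sum_j(Z_j-z)_+}{\hat p}\le C_c\int_z^\infty(x-z)x\phi(x)\,dx=C_ct.$$

*Bound for $F_\psi$.* Take $\zeta(r)=z(t/r)$. Suppose that $\Omega$ occurs and $P_i\le t/\hat p$. Then $r=t/P_i\ge\hat p$ satisfies $\zeta(r)=Z_i$, so $\mathbf Z^i(\zeta(r))=\mathbf Z$. This $r$ meets both constraints in the definition of $r_i^c$. Thus $r_i^c\le r$, that is, $P_i\le t/r_i^c$.

By independence and (2.3), the last event has probability at most $\omega_it\,\mathbb E(1/r_i^c)$. Therefore
$$\Pr\{V(t/\hat p)\ge1\}\le C_ct+t\sum_i\omega_i\mathbb E(1/r_i^c).$$
Proposition 2 bounds the right side by $(1+o(1))t\Lambda(t)$. Using Lemma 2 instead gives
$$F_\psi(t)\le C_c\,t\{\kappa(t)+2\}\qquad\text{whenever }z(t)\ge c+3.\tag{S.8}$$

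*Bound for $M_\psi$.* Take $\zeta\equiv z$. Since $V(t)\le\hat p$, the complement of $\Omega$ contributes at most $C_ct$ to $\mathbb E\{V(t)/\hat p\}$. By (S.4), statistics above $z+1$ contribute at most $C_c\phi(z+1)=o(t)$.

On $\Omega\cap\{z\le Z_i\le z+1\}$, each coordinate of $\mathbf Z^i(z)$ is within one of the same coordinate of $\mathbf Z$. So $r_i^{c+1}\le\hat p$ there. By independence and (2.3),
$$\mathbb E\{V(t)/\hat p\}\le O(t)+t\sum_i\omega_i\mathbb E(1/r_i^{c+1}).$$
Proposition 2, with $c+1$ in place of $c$, completes the proof. ∎

### S6. Proof of Corollary 1

For $\psi_\tau$ and $t\le\tau$, we have $\kappa(t)=\tau z(t)$. Since $z(t)^2\sim2\log(1/t)$, it follows that $2\log\kappa(t)\sim\log\log(1/t)$ and $\Lambda(t)\sim\tau L(t)$.

For (a), apply Theorem 1 at $t=(1-\eta)\alpha/\{\tau L(\alpha)\}$. Then $L(t)\sim L(\alpha)$, so $F_{\psi_\tau}(t)\sim(1-\eta)\alpha$.

For (b), use (2.2) with $n=1$, $t=(1+\eta)\alpha/L(\alpha)$, and a small $\eta_1$ in place of $\eta$. On that event $1\le N\le1+\eta_1$. So exactly one p-value is retained, and it is at most $t$. The FDR is therefore at least $(1-\eta_1-o(1))(1+\eta)\alpha$. This exceeds $\alpha$ when $\eta_1$ and $\alpha$ are small. ∎

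### S7. Proof of Theorem 2

**Condition 1 implies 2 and 3.** There are constants $c\ge0$ and $A$ with $(x-c)_+\le A\psi(x)$ for all $x$. Hence $S_c(\mathbf Z)\le A\hat p$ always. Assume $\boldsymbol\mu\le\mathbf 0$ and $z(t)\ge c+3$.

For $F_\psi$, take $\zeta(r)=z(t/r)$ and
$$r_i=\min\{r\ge1:S_c(\mathbf Z^i(\zeta(r)))\le Ar\}.$$
As in Section S5, $P_i\le t/\hat p$ implies $P_i\le t/r_i$. Lemma 2 gives $F_\psi(t)\le C_cAt$.

For $M_\psi$, fix $x\ge z(t)$. Apply Lemma 2 with $z=x$, $\zeta\equiv x$, and $r_i$ equal to $\hat p$ computed from $\mathbf Z^i(x)$. This gives
$$\sum_i\phi(x-\mu_i)\,\mathbb E(1/\hat p\mid Z_i=x)\le C_cA\phi(x).$$
Integrating over $x\ge z(t)$ yields $M_\psi(t)\le C_cAt$.

**If 1 fails, so do 2 and 3.** Fix $\varepsilon>0$. By dominated convergence, choose $m\ge1$ with $\int\psi(y-m)\phi(y)\,dy\le\varepsilon/10$. Let $z\to\infty$ along a sequence with $\psi(z+1)/z\to0$. Put $t=\bar\Phi(z)$ and $k=\lfloor z/m\rfloor$. Use $k$ centered statistics with pairwise correlation $-1/(k-1)$.

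Condition on a value of $Z_i$ in $[z,z+1]$. Each other statistic is then normal, with mean at most $-m$ and variance in $[1/4,1]$. A centered normal density with such a variance is at most $2\phi$. So each of these statistics has expected weight at most $\varepsilon/5$. By Markov's inequality, their total weight is at most $\varepsilon k/2$ with probability at least $3/5$.

Eventually $1\le\psi(z+1)\le\varepsilon k/2$. Inclusion–exclusion, as in Section S1, then gives
$$\Pr\{V(t)\ge1,\ \hat p\le\varepsilon k\}\ge(3/5-o(1))\,kt\ge kt/2.$$
Hence $M_\psi(t)/t\ge1/(2\varepsilon)$. Also $F_\psi(\alpha)/\alpha\ge1/(2\varepsilon)$ at $\alpha=\varepsilon kt$, which tends to zero. Since $\varepsilon$ is arbitrary, 2 and 3 fail. ∎

### S8. Proof of Proposition 3

First let all $p$ statistics equal one standard normal variable. With probability $t$, we have $V(t)=p$ and $\hat p=1$. So $M_\psi(t)\ge pt$ for every $p$.

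Next put $m=\{z(t)-z(\lambda)\}/2$ and $\sigma=m/\sqrt{2\log p}$. Let $Z_j=\sqrt{1-\sigma^2}\,W+\sigma u_j$, with $W,u_1,\dots,u_p$ independent standard normals. As $p\to\infty$,
$$\max_jZ_j\to W+m,\qquad\min_jZ_j\to W-m$$
in probability. On $\{W>(z(t)+z(\lambda))/2\}$, these limits exceed $z(t)$ and $z(\lambda)$, respectively. Given this event, with probability tending to one, no p-value lies in the window and some p-value is below $t=t/\hat p$. This proves the bound on $F_\psi(t)$.

Finally, $\log\bar\Phi(x)\sim-x^2/2$ gives the exponent $1/4$. ∎

## References

Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B 57*, 289–300.

Blanchard, G. and E. Roquain (2009). Adaptive false discovery rate control under independence and dependence. *J. Mach. Learn. Res. 10*, 2837–2871.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math. 30*, 207–216.

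Cho, S., Y. Kim, J. Lim, H. Choi, D. Park and W. Jang (2024). Multiple testing of one-sided hypotheses under unknown dependence. *Statistica Sinica*, preprint SS-2024-0022, doi:10.5705/ss.202024.0022.

Dobriban, E. (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

Ellis, J. L., J. Pecanka and J. J. Goeman (2020). Gaining power in multiple testing of interval hypotheses via conditionalization. *Biostatistics 21*, e65–e79. arXiv:1801.00141.

Fan, J. and X. Han (2017). Estimation of the false discovery proportion with unknown dependence. *J. R. Stat. Soc. B 79*, 1143–1164.

Fithian, W. and L. Lei (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist. 50*, 3091–3118.

Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.

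Leinster, T. and M. W. Meckes (2016). Maximizing diversity in biology and beyond. *Entropy 18*, 88.

Lyu, C. and R. Wang (2026). On the false discovery rate of one-sided p-values under Gaussian dependence. arXiv:2611.19589.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika 41*, 351–360.

Rankin, R. A. (1955). The closest packing of spherical caps in n dimensions. *Proc. Glasgow Math. Assoc. 2*, 139–144.

Storey, J. D. (2002). A direct approach to false discovery rates. *J. R. Stat. Soc. B 64*, 479–498.

Tian, J. and A. Ramdas (2019). ADDIS: an adaptive discarding algorithm for online FDR control with conservative nulls. *Advances in Neural Information Processing Systems 32*.

Wei, Z. (2026). Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

Zhao, Q., D. S. Small and W. Su (2019). Multiple testing when many p-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. *J. Amer. Statist. Assoc. 114*, 1291–1304.
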